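\documentclass[aps,prl,reprint,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,bm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newcommand{\EE}{\mathbb E}
\newcommand{\ph}{\bm\phi}
\newcommand{\cv}{\bm c}
\newcommand{\hv}{\bm h}
\newcommand{\nv}{\bm n}
\newcommand{\xv}{\bm x}
\newcommand{\sg}{\bm\sigma}
\newcommand{\one}{\mathbf 1}
\newcommand{\tp}{^{\mathsf T}}
\newcommand{\DD}{\mathcal D}
\newcommand{\VV}{\mathcal V}
\newcommand{\BB}{\mathcal B}
\newcommand{\TT}{\mathcal T}

\begin{document}
\title{Continuum Closure of Quantum Signal Processing Learning at Every Data Density}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Generalization requires that different inputs share features. For quantum signal processing (QSP) of depth $d$ with random initial phases, gradient flow has been solved for $n\ll d^{1/3}$ inputs, which share none. We determine its large-depth limit at every data density $w=n/\sqrt d\in(0,\infty]$. The learned representation obeys closed equations for an $SU(2)$-valued field of input and depth, started from one Brownian motion. This answers the closure question of Wang and Liu. The tangent kernel stays random and evolves, yet the training and test losses converge to deterministic curves that depend on $n$ and $d$ only through $w$. Their initial slopes give an explicit crossover from memorization to generalization, and any $n\gg\sqrt d$ samples reproduce the population learning curve. The main step is a locality theorem. Although every phase acts on every input, the trained circuit near an input is determined by the nearby data, with an error bound independent of the depth and of the number of samples.
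\end{abstract}
\maketitle

\section{Introduction}

Training improves the prediction at an unseen input through features that this input shares with the data. If the features are frozen, the neural tangent kernel describes the sharing and the dynamics is linear~\cite{Jacot,Chizat2019}. If they move, and many data points move them together, a closed description is rarely available. For quantum circuits, most analytic results concern frozen or weakly varying kernels~\cite{Liu2022,Liu2023,Abedi}, or data that enter only through the initial state~\cite{You}.

Quantum signal processing (QSP)~\cite{Low,Gilyen}, read as a single-qubit data re-uploading model~\cite{Perez}, is a natural place to go further. With random phases it varies on an angular scale $d^{-1/2}$ at depth $d$~\cite{Barthe,WL}. Wang and Liu~\cite{WL} proved that its gradient flow on $n$ grid points splits into independent scalar equations when $n^{3/2}(1+\log n)\ll\sqrt d$. Their simulations show that the test error starts to fall only when $w=n/\sqrt d$ is of order one, where the scalar flow fails. They asked whether the frame sums that couple different inputs admit a continuum closure predicting this crossover.

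Existing large-depth limits do not cover this question. Residual networks with inverse-depth scaling have deterministic training limits, even at fixed width~\cite{Chizat2025,Feng}, but they remain uniformly smooth in the input. Diffusive scaling produces Brownian initial data~\cite{Marion}, and Gassiat and Suciu~\cite{Gassiat} analyzed gradient flow from such data for a state of fixed dimension. In QSP at fixed $w$, the number of interacting inputs diverges. Their coupling is of order one between neighbors, is not absolutely summable, and changes during training.

We construct the closure and prove that the continuous gradient flow converges to it, at every density and on every finite interval of rescaled time. The proof shows that training is local in the input, for arbitrary labels and irregular designs. The closure then yields deterministic learning curves and an explicit formula for the onset of generalization.

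\section{QSP at finite data density}

Write an input as $x=\cos\theta$, $\theta\in[0,\pi/2]$. The circuit up to layer $j$ is
\begin{equation}
U_{\le j}(\theta,\ph)=e^{i\phi_0Z}\prod_{l=1}^{j}e^{i\theta X}e^{i\phi_lZ},
\end{equation}
and $U_{\le d}=g\one+i\cv\cdot\sg$ defines the output $g$. The $M=d+1$ initial phases are independent and uniform. We measure angles in correlation lengths, $u=N\theta$ with $N=\sqrt M$.

Data have positions $u_a=N\theta_a$, weights $m_a>0$, and labels $f_a\in[-1,1]$. With $e_a=g(\theta_a)-f_a$, training is the flow
\begin{equation}
\frac{d\ph}{d\tau}=-\frac3M\nabla\mathcal L,\qquad \mathcal L=\frac12\sum_am_ae_a^2 .
\label{eq:flow}
\end{equation}
The tangent kernel is $K(\theta,\theta')=\nabla g(\theta)\cdot\nabla g(\theta')$.

Our main example is the grid of Ref.~\cite{WL}, $\theta_a=(a+\frac12)\pi/(2n)$, with $f_a=f(\theta_a)$ and $m_a=\pi N/(2n)$. Equation~\eqref{eq:flow} is then the gradient flow of $L=(2n)^{-1}\sum_ae_a^2$ in the time $t=3\pi\tau/(2N)$. If $n/\sqrt d\to w$, the spacing in $u$ tends to $\Delta=\pi/(2w)$. Seen from a node, the data measure tends to
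\begin{equation}
\mathfrak m_w=\Delta\sum_{j\in\mathbb Z}\delta_{j\Delta},
\end{equation}
or to Lebesgue measure if $w=\infty$. The rescaled time of Ref.~\cite{WL} is $m_a\tau$.

\section{Brownian quantum data geometry}

The limiting state is a field $V_u(s,\tau)\in SU(2)$. It represents the circuit at relative depth $s\in[0,1]$ and at offset $u$ from a node, multiplied on the right by the inverse of the initial circuit at that node. Before training, it solves the Stratonovich equation
\begin{equation}
dV_u=V_u\circ\frac{iu}{\sqrt3}\,d\bm B(s)\cdot\sg,\qquad V_u(0)=\one .
\label{eq:init}
\end{equation}
One standard Brownian motion $\bm B$ in $\mathbb R^3$ drives all offsets. An independent Haar matrix $H$ restores the circuit at the node. With $F_u\in SO(3)$ the Bloch rotation of $V_u$, the outputs and frame sums are
\begin{equation}
V_u(1)H=g_u\one+i\cv_u\cdot\sg,\quad \Sigma_{uv}(s)=\int_0^sF_uF_v\tp ds'.
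\end{equation}
For a constant label $f$, the closure is
\begin{equation}
\begin{aligned}
\partial_\tau V_u(s)&=i\,[\hv_u(s)\cdot\sg]\,V_u(s),\\
\hv_u(s)&=\int\mathfrak m_w(dv)\,(g_v-f)\,\Sigma_{uv}(s)\,\cv_v .
\end{aligned}
\label{eq:closure}
\end{equation}
Its kernel is $\mathcal K_{uv}=\cv_u\tp\Sigma_{uv}(1)\cv_v$. For a single datum, Eq.~\eqref{eq:closure} gives the scalar flow of Ref.~\cite{WL}. For data in a bounded window it is a Lipschitz differential equation, of the type studied in Ref.~\cite{Gassiat}. On the whole line, $\Sigma_{uv}$ decays only as $|u-v|^{-1}$, so the solution has to be constructed as a limit.

\section{Provable representation learning at every density}

We compare two phase vectors at an input through all their intermediate circuits,
\begin{equation}
\rho_a(\ph,\tilde\ph)=\max_j\|U_{\le j}(\theta_a,\ph)-U_{\le j}(\theta_a,\tilde\ph)\|.
\end{equation}
The outputs and the entries of $K/M$ are Lipschitz in these distances. Test inputs are included as weighted sites that do not enter the loss.

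\paragraph{Locality theorem.---}
Suppose that every unit interval of the $u$ axis carries weight at most $C_0$. Partition the axis into windows of integer length $\ell\le N$. Let $\ph^{(a)}(\tau)$ be the flow from the same initial phases, trained only on the window that contains $u_a$. Then
\begin{equation}
\EE\sup_{0<\tau\le T}\frac1{\tau^2N}\sum_am_a\,\rho_a\bigl(\ph(\tau),\ph^{(a)}(\tau)\bigr)^2\le\frac{C}{\ell^{1/9}},
\label{eq:locality}
\end{equation}
where $C$ depends only on $C_0$ and $T$.

\paragraph{Closure theorem.---}
Use the grid above, with $f$ continuous and $n/\sqrt d\to w\in(0,\infty]$.

(a) Restrict $\mathfrak m_w$ in Eq.~\eqref{eq:closure} to a window of length $\ell$, placed uniformly at random around the origin. For each $u$ and $\tau$, the solution converges in mean square as $\ell\to\infty$, uniformly in $s$. The limit is a function of $\bm B$ and $H$ alone. We call it the solution at density $w$.

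(b) Fix finitely many offsets $u_i$ and times $\tau_i\le T$. Let $\Phi_a$ be a fixed continuous function of $f_a$, of these times, and of the values of $g$ and $3K/M$ at these times and at the inputs $\theta_a+u_i/N$. Let $\Phi^f$ be the same function of $g_u$ and $\mathcal K_{uv}$ for the solution with label $f$. Then, uniformly in the times,
\begin{equation}
\frac1n\sum_a\Phi_a\xrightarrow[d\to\infty]{\mathrm{Prob.}}\frac2\pi\int_0^{\pi/2}\EE\,\Phi^{f(\theta)}\,d\theta .
\label{eq:lln}
\end{equation}
The offsets may depend on $d$, provided that they converge.

We outline the argument, which is given in full in the Supplemental Material. (i)~A phase displacement acts at each input through a path in $\mathbb R^3$ built from the \emph{initial} rotation axes, Eq.~\eqref{eq:interaction}. The path is linear in the displacement, and the nonlinearity is its ordered exponential, taken separately at each input. All probabilistic estimates can therefore be made before training. (ii)~Cut a window of length $2\ell$ in half. The frame sums are martingales up to boundary terms, Eq.~\eqref{eq:martingale}, and the resulting cancellations make the mean influence across the cut a negative power of $\ell$. (iii)~Training amplifies this influence by at most $e^{C\Lambda T}$, where $\Lambda$ bounds the curvature of the loss. We need $\Lambda=o(\log\ell)$, whereas absolute bounds on the couplings already cost $\log\ell$. The required gain comes from dissipation. Each part of the data has a limited loss to spend, which limits the roughness of the paths there and hence the field that they generate elsewhere. This gives $\Lambda\le(\log\ell)^{39/40+o(1)}$, and the errors of successive cuts are summable. Inside a fixed window, a martingale central limit theorem gives Eqs.~\eqref{eq:init}--\eqref{eq:closure}.

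\section{Crossover to generalization}

Equation~\eqref{eq:lln} shows that the loss at offset $u$ from the nodes converges to
\begin{equation}
\mathcal E_w(u,\tau)=\frac1\pi\int_0^{\pi/2}\EE\,[g_u(\tau)-f(\theta)]^2\,d\theta .
\end{equation}
The training loss is $\mathcal E_w(0,\tau)$, and the test loss at the midpoints is $\mathcal E_w(\Delta/2,\tau)$. The deviation from the scalar flow is another observable of the same kind. For a fixed target, this proves the collapse in $w$ seen in the simulations of Ref.~\cite{WL}. The kernel itself does not average out. Since $\Sigma_{uu}(1)=\one$, the relation $\mathcal K_{uu}=1-g_u^2$ holds at every density and time.

The initial rate of learning is explicit:
\begin{equation}
\begin{aligned}
-\partial_\tau\mathcal E_w(u,0)&=\int\kappa(u-v)\,\mathfrak m_w(dv),\\
\kappa(u)&=\tfrac34\,\overline{f^2}\,e^{-u^2/2}+\tfrac18\,e^{-4u^2/3},
\end{aligned}
\label{eq:slope}
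\end{equation}
where the bar averages over $\theta$. The test loss therefore starts to fall at the fraction
\begin{equation}
\eta(w)=\frac{\sum_j\kappa\bigl((j+\frac12)\Delta\bigr)}{\sum_j\kappa(j\Delta)}
\end{equation}
of the training rate. At low density $\eta=O(e^{-\pi^2/32w^2})$. At high density Poisson summation gives $1-\eta=O(e^{-3w^2})$. For every target, $\eta(\frac14)<0.015$ and $\eta(1)>0.81$, which is the range in which Ref.~\cite{WL} observed the crossover.

If $n/\sqrt d\to\infty$, every input lies at a vanishing offset from a node. The training loss and the test loss over the whole interval then both converge to $\mathcal E_\infty(0,\tau)$, however slowly $n/\sqrt d$ diverges. Far fewer samples than parameters thus reproduce the population learning curve.

\section{Discussion and outlook}

The closure reconciles a random kernel with a predictable loss. Each neighborhood learns its own random representation, and locality makes the loss an average over many nearly independent neighborhoods. In a wide network the averaging is over neurons. Here it is over the input space, and the width is one qubit.

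Our results concern finite rescaled times, and we have not optimized the exponent or the constant in Eq.~\eqref{eq:locality}. We do not prove that $\mathcal E_w(0,\tau)\to0$ as $\tau\to\infty$. That is now a question about one limiting system, with no reference to depth. It is distinct from the stalls found for targets that use the highest available frequencies~\cite{Poppel}. Higher-dimensional inputs are another open direction, since our estimates use the square summability of the coupling along a line.

\section*{End Matter}

\paragraph*{Frames.---}
Let $\mathcal O(U)\in SO(3)$ be the Bloch rotation of $U$. Put $F_{aj}=\mathcal O(U_{a,\le j})$, with columns $\xv_{aj}=F_{aj}\hat{\bm e}_x$ and $\nv_{aj}=F_{aj}\hat{\bm e}_z$. The frame representation of Ref.~\cite{WL} reads
\begin{equation}
\begin{aligned}
\partial_{\phi_l}U_{a,\le j}&=i(\nv_{al}\cdot\sg)U_{a,\le j}\quad(l\le j),\\
\partial_{\phi_l}g_a&=-\nv_{al}\cdot\cv_a .
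\end{aligned}
\label{eq:frames}
\end{equation}
In the same way, $\partial_uU_{\le j}=iN^{-1}(\sum_{l<j}\xv_l\cdot\sg)U_{\le j}$. At initialization the $\xv_l$ are martingale differences of unit length, so Doob's inequality gives
\begin{equation}
\EE\max_j\|\partial_uU_{\le j}\|^2\le4 .
\label{eq:doob}
\end{equation}

\paragraph*{Interaction picture.---}
Moving each additional phase gate to the left gives, by induction on $j$,
\begin{equation}
U_{a,\le j}(\ph+\psi)=\Bigl[\prod_{l\le j}e^{i\psi_l\nv_{al}\cdot\sg}\Bigr]U_{a,\le j}(\ph).
\label{eq:interaction}
\end{equation}
The axes are those of $\ph$, and the identity is exact for every displacement $\psi$.

\paragraph*{Martingale form of the frame sums.---}
For two inputs at initialization, let $P_j=\nv_{aj}\nv_{bj}\tp$ and
\begin{equation}
R^-_j=F_{aj}F_{bj}\tp,\qquad R^+_j=F_{aj}\Omega F_{bj}\tp,
\end{equation}
where $\Omega=\operatorname{diag}(-1,-1,1)$. These matrices do not depend on $\phi_j$, and $R_j^-+R_j^+=2P_j$. Passing from $R_j^\pm$ to $R^\pm_{j+1}$ inserts, to the right of $F_{aj}$, a rotation about $\hat{\bm e}_x$ by $-2\theta_\pm$, where $\theta_\pm=\theta_a\pm\theta_b$. Averaging over $\phi_j$ replaces this rotation by $\one-\sin^2\theta_\pm\operatorname{diag}(1,1,2)$. Thus
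\begin{equation}
\EE_{\phi_j}[R^\pm_{j+1}-R^\pm_j]=-\sin^2\theta_\pm\,(R^\pm_j+P_j).
\label{eq:drift}
\end{equation}
Both $P_j$ and $R_j^-$ are linear combinations of $R^+_j+P_j$ and $R^-_j+P_j$. Each is therefore a telescoping difference plus a martingale difference, as in Gordin's method~\cite{Gordin}. For an interval $I$ of layers, set
\begin{equation}
\mathsf S^I_{ab}=\frac1M\sum_{j\in I}P_j,\qquad \mathsf R^I_{ab}=\frac1M\sum_{j\in I}R^-_j .
\end{equation}
Let $r_{ab}=|u_a-u_b|>0$. Since $\sin\theta_+\ge|\sin\theta_-|\ge2r_{ab}/(\pi N)$, each of these sums has the form
\begin{equation}
\sum_{j\in I}F_{aj}\gamma_{ab}F_{bj}\tp+O(r_{ab}^{-2}),\qquad\|\gamma_{ab}\|\le\frac{C}{Nr_{ab}} .
\label{eq:martingale}
\end{equation}
The matrix $\gamma_{ab}$ is deterministic, the summands are martingale differences, and the constants are absolute, including at the ends of the input interval.

\clearpage
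\onecolumngrid
\setcounter{equation}{0}\setcounter{section}{0}\setcounter{secnumdepth}{2}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theHequation}{S\arabic{equation}}
\renewcommand{\theHsection}{S\arabic{section}}
\begin{center}{\large\bfseries Supplemental Material}\end{center}

\section*{Conventions}

Constants $C$ depend only on $C_0$ and $T$ and may change from line to line. Matrices carry the operator norm. At a site that does not enter the loss we put $e_a=0$. For a set of sites, $m(\BB)=\sum_{b\in\BB}m_b$.

From now on, $F_{aj}$ and $\nv_{aj}$ refer to the initial phases. We write $\ph=\ph(0)+\psi$ and use the inner product $\langle\psi,\chi\rangle=M\sum_j\psi_j\chi_j$, so that $\sum_j|\psi_j|\le\|\psi\|$. The path of $\psi$ at site $a$ is the sequence $\TT_a\psi=(\psi_j\nv_{aj})_j$. Let $\Pi_{a,<j}$ be the product in Eq.~\eqref{eq:interaction} over $l<j$. The current axes are $\mathcal O(\Pi_{a,<j})\nv_{aj}$. Hence the negative gradient of the loss $\mathcal L_\BB$ carried by a set $\BB$ is
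\begin{equation}
(G_\BB)_j=\frac1M\sum_{b\in\BB}m_b\,\nv_{bj}\cdot\xi_{bj},\qquad \xi_{bj}=e_b\,\mathcal O(\Pi_{b,<j})\tp\cv_b .
\label{s:grad}
\end{equation}
With $G$ the sum over all sites, the flow is $\psi'=3G(\psi)$.

\paragraph{Dyadic norms.---}
A scale is a number $\delta=2^{-p}$ with $0\le p\le\lceil\log_2M\rceil$. Let $\DD_\delta$ be the dyadic intervals $I\subset[0,1)$ of length $|I|=\delta$. We write $j\in I$ if $j/M\in I$. An interval contains at most $3M\delta$ layers, and at most one at the finest scale. For a sequence $y$ in $\mathbb R^3$, let $y(I)=\sum_{j\in I}y_j$ and
\begin{equation}
|y|_\delta^2=\sum_{I\in\DD_\delta}|y(I)|^2,\qquad
[y]_I^2=\sum_{I'\subseteq I}\Bigl(\frac{|I|}{|I'|}\Bigr)^{1/4}|y(I')|^2,\qquad
\VV_\delta(y)=\sum_{I\in\DD_\delta}[y]_I^2=\sum_{\delta'\le\delta}\Bigl(\frac{\delta}{\delta'}\Bigr)^{1/4}|y|_{\delta'}^2 .
\end{equation}
Note that $\VV_{\delta'}\le(\delta'/\delta)^{1/4}\VV_\delta$ for $\delta'\le\delta$, and that $|\TT_a\chi|_\delta^2\le3\delta\|\chi\|^2$.

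\paragraph{Matrix Freedman inequality.---}
We use Corollary 1.3 of Ref.~\cite{Tropp}. Let $Y=\sum_jY_j$ be a sum of $d_1\times d_2$ martingale differences with $\|Y_j\|\le R$. Let $W$ be the larger of the norms of $\sum_j\EE_{j-1}Y_jY_j\tp$ and $\sum_j\EE_{j-1}Y_j\tp Y_j$. Then
\begin{equation}
\mathbb P(\|Y\|\ge x,\ W\le v)\le(d_1+d_2)\exp\Bigl[-\frac{x^2/2}{v+Rx/3}\Bigr].
\label{s:tropp}
\end{equation}

\section{Locality theorem}

\subsection{Reduction to a single cut}

\paragraph{Cut lemma.---}
Let $\ell\le4N$ be a positive integer. Suppose that, after a shift of the origin of $u$, all sites lie in $[-\ell,\ell)$. Let $\psi$ be the flow, and let $\psi_-$ and $\psi_+$ be the flows trained on $[-\ell,0)$ and on $[0,\ell)$. Write $\psi_{(a)}$ for the one whose half contains $a$. Then
\begin{equation}
\EE\sup_{0<\tau\le T}\tau^{-2}\sum_am_a\,\rho_a(\psi,\psi_{(a)})^2\le C\ell^{8/9}.
\label{s:cut}
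\end{equation}

To deduce Eq.~\eqref{eq:locality}, merge adjacent windows in pairs, starting from the left, and repeat until one window remains. The stage that merges windows of length $\ell'=2^p\ell$ involves at most $CN/\ell'$ pairs. Its contribution to the square root of the left side of Eq.~\eqref{eq:locality} is at most $C\ell'^{-1/18}$. Minkowski's inequality sums these contributions.

We now prove the lemma. Put $k=\log\ell$ and $\lambda_\delta=k+\log(1/\delta)\le C\log M$. The symbol $o(1)$ refers to $\ell\to\infty$. Equation~\eqref{s:grad} gives $\|\psi(\tau)\|\le C\ell\tau$ for all three flows, so the supremum in Eq.~\eqref{s:cut} is always at most $C\ell^3$. We may therefore take $\ell$ large and discard events of total probability $C\ell^{-3}$. Until the last paragraph of step 4, we also assume that there are at most $2\ell^{21}$ distinct positions. Sites with the same position have the same frames, and they are merged when we count events and matrix dimensions.

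\subsection{Proof, step 1: frame sums at initialization}

Regard $\mathsf S^I$ and $\mathsf R^I$ as operators on $L^2(m;\mathbb R^3)$. They satisfy $0\le\mathsf S^I\le\mathsf R^I$, and
\begin{equation}
M\langle\zeta,\mathsf R^I\zeta\rangle=\sum_{j\in I}\Bigl|\sum_am_aF_{aj}\tp\zeta_a\Bigr|^2 .
\label{s:gram}
\end{equation}

\paragraph{Row sums.---}
Let $I\in\DD_\delta$. By Eq.~\eqref{eq:martingale} and Azuma's inequality, $\|\mathsf R^I_{ab}\|$ has sub-Gaussian norm at most $C\min(\delta,\sqrt\delta/r_{ab})$. The sum $\sum_{r_{ab}<D}m_b\|\mathsf R^I_{ab}\|$ thus has sub-Gaussian norm at most $C\sqrt\delta\log(2+D\sqrt\delta)$. It exceeds $C\sqrt{\lambda_\delta}$ times this bound with probability at most $(\delta/\ell)^{100}$. Schur's test and a union bound give the preliminary estimate $\|\mathsf R^I\|\le C\lambda_\delta^{3/2}\sqrt\delta$ for all $I$.

\paragraph{Cancellations.---}
Fix scales $\delta,\delta'$, row weights $m'_a$, and deterministic scalars $\alpha_{ab}$ that vanish when $r_{ab}=0$. Let $Y$ have rows $(a,I)$, $I\in\DD_\delta$, weighted by $m'$, columns $(b,I')$, $I'\in\DD_{\delta'}$, weighted by $m$, and blocks
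$\alpha_{ab}\sum_{j\in I\cap I'}F_{aj}\gamma_{ab}F_{bj}\tp$.
Put $\beta_{ab}=\alpha_{ab}^2/r_{ab}^2$ and $\lambda=\lambda_\delta+\lambda_{\delta'}$. Consider the event that every $\mathsf R^I$ has norm at most $\Gamma'$ on $L^2(m')$ and every $\mathsf R^{I'}$ has norm at most $\Gamma$ on $L^2(m)$. On this event, except with probability $(\delta\delta'/\ell)^{100}$,
\begin{equation}
\|Y\|^2\le C\lambda\Bigl[\Gamma'\max_a\sum_bm_b\beta_{ab}+\Gamma\max_b\sum_am'_a\beta_{ab}+\frac\lambda M\sum_{a,b}m'_am_b\beta_{ab}\Bigr].
\label{s:freedman}
\end{equation}
To see this, let $Y_j$ be the contribution of layer $j$. It has rows only in the interval $I\ni j$. Expanding $\gamma_{ab}$ in its nine entries gives
\[
\|Y_j\tp\zeta\|^2\le C\sum_{p,q}\sum_bm_b\Bigl|\sum_am'_aF_{aj}\tp\,\alpha_{ab}\gamma_{ab}^{pq}\zeta_{aI}\Bigr|^2 .
\]
The right side does not depend on $\phi_j$. Summing over $j$ with Eq.~\eqref{s:gram} bounds one predictable variance by a constant times the first term in Eq.~\eqref{s:freedman}. The other variance gives the second term. The squared Hilbert--Schmidt norm of $Y_j$ is at most $CM^{-1}\sum m'_am_b\beta_{ab}$. The logarithm of the dimension is at most $C\lambda$, so Eq.~\eqref{s:tropp} proves the claim.

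\paragraph{Diagonal majorants.---}
Take $\delta'=\delta$, $m'=m$, and let $\alpha_{ab}$ be the indicator of $r_{ab}\ge D=\lambda_\delta^3\delta^{-1/2}$. If such a pair exists, then $D\le2N$ and $\ell/M\le C/D$. The preliminary estimate and Eq.~\eqref{s:freedman} give $\|Y\|\le C\sqrt\delta$. The boundary terms in Eq.~\eqref{eq:martingale} contribute $C/D$ by Schur's test. Applying Schur's test also to the pairs with $r_{ab}<D$, we obtain
\begin{equation}
\mathsf R^I\le\operatorname{diag}(\omega^0_{aI}),\qquad
\omega^0_{aI}=C\sqrt\delta+\sum_{r_{ab}<D}m_b\|\mathsf R^I_{ab}\|\le\Gamma_\delta\equiv C\sqrt{\lambda_\delta\delta}\,\log\lambda_\delta .
\end{equation}
The last inequality holds for all $a$ and $I$ by a union bound, because $\omega^0_{aI}$ has sub-Gaussian norm at most $C\sqrt\delta\log\lambda_\delta$. The map $\chi\mapsto((\TT_a\chi)(I))_a$ times its adjoint is $\mathsf S^I$. Therefore
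\begin{equation}
\sum_am_a\frac{|(\TT_a\chi)(I)|^2}{\omega^0_{aI}}\le\|\chi1_I\|^2,\qquad
\sum_am_a|\TT_a\chi|_\delta^2\le\Gamma_\delta\|\chi\|^2 .
\label{s:frame}
\end{equation}

\paragraph{Cells.---}
Let $\nu$ be the power of two with $k^{7/4}\le\nu<2k^{7/4}$, and call the intervals of $\DD_{1/\nu}$ cells. For a cell $I$, put
$\omega_{aI}=\max_{I'\subseteq I}(\nu|I'|)^{-1/3}\omega^0_{aI'}$.
The maximum over the $2^p$ intervals lying $p$ generations below $I$ costs a factor $C\sqrt{p+1}$ in sub-Gaussian norm. Summing over $p$ shows that $\omega_{aI}$ has sub-Gaussian norm at most $C\nu^{-1/2}\log k$. For fixed $a$ these variables are independent, because earlier phases multiply $\mathsf R^{I'}_{ab}$ only by orthogonal matrices on the two sides. Hence $\EE\exp[\nu\sum_I\omega_{aI}^2/(C\log^2k)]\le2^\nu$. Since $\nu/k\to\infty$, union bounds give, for all $a$,
\begin{equation}
\max_I\omega_{aI}\le C\sqrt{k/\nu}\,\log k,\qquad\sum_I\omega_{aI}^2\le C\log^2k .
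\label{s:weights}
\end{equation}
Summing the first inequality of Eq.~\eqref{s:frame} over the subintervals of a cell, with $\frac13>\frac14$, gives
\begin{equation}
\sum_am_a[\TT_a\chi]_I^2/\omega_{aI}\le C\|\chi1_I\|^2 .
\label{s:cellframe}
\end{equation}

\subsection{Proof, step 2: curvature of the loss}

\paragraph{Ordered products.---}
We need two dyadic estimates of Young type~\cite{Young}. For sequences $y$ and $v$, let $\Pi_I=\prod_{j\in I}e^{iy_j\cdot\sg}$ and $\tilde v_j=\mathcal O(\Pi_{<j})v_j$. Then
\begin{equation}
\|\Pi_I-\one\|\le2\min(1,[y]_I),\qquad[\tilde v]_I^2\le C\bigl(1+[y]_I^{6/5}\bigr)[v]_I^2 .
\label{s:young}
\end{equation}
Write $I_1,I_2$ for the two halves of $I$. For anti-Hermitian matrices, $\|e^Ae^B-e^{A+B}\|\le\|A\|\|B\|$. Induction from the finest scale therefore gives $\|\Pi_I-e^{iy(I)\cdot\sg}\|\le\sum_{I'\subseteq I}|y(I'_1)||y(I'_2)|\le[y]_I^2$, which implies the first estimate.

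For the second, let $\varepsilon(I)=|\mathcal O(\Pi_{<I})\tp\tilde v(I)-v(I)|$, where $\Pi_{<I}$ is the product over the layers before $I$. It vanishes at the finest scale and obeys
$\varepsilon(I)\le\varepsilon(I_1)+\varepsilon(I_2)+2\|\Pi_{I_1}-\one\|\,|v(I_2)|$.
Iterating and applying Cauchy--Schwarz with the weights of $[v]_I$,
\[
\varepsilon(I)^2\le C[v]_I^2\sum_{p\ge0}2^{-p/4}\min\bigl(2^p,2^{-p/4}[y]_I^2\bigr)\le C[v]_I^2[y]_I^{6/5}.
\]
Apply this to each $I'$ lying $p$ generations below $I$. These intervals satisfy $[y]_{I'}\le2^{-p/8}[y]_I$ and $\sum_{I'}[v]_{I'}^2\le2^{-p/4}[v]_I^2$. Summing $2^{p/4}\varepsilon(I')^2$ over $I'$ and $p$ proves the second estimate.

\paragraph{Regular displacements.---}
Define the convex sets
\begin{equation}
\mathcal C_A=\{\psi:\ \VV_{1/\nu}(\TT_a\psi)\le A\nu\text{ for every site }a\}.
\end{equation}
Fix $\psi\in\mathcal C_4$ and a direction $\chi$. Take $y_a=\TT_a\psi$ and $v_a=\TT_a\chi$, and define the seminorm $q_a(\chi)=\sum_I[\tilde v_a]_I$, where the sum is over cells.

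By Eq.~\eqref{eq:interaction}, adding $h\chi$ to $\psi$ multiplies each intermediate circuit on the left by the corresponding partial product of $e^{ih\tilde v_{aj}\cdot\sg}$. An initial segment of layers is a union of cells and of at most one interval of each finer scale. The first derivative at $h=0$ of every intermediate circuit is thus at most $Cq_a(\chi)$. The second derivative of the full product is $-\sum_j|\tilde v_{aj}|^2-2\sum_{j<l}(\tilde v_{aj}\cdot\sg)(\tilde v_{al}\cdot\sg)$. Group the pairs in different cells by their cells, and the other pairs by the smallest dyadic interval containing both. This bounds the second derivative by $Cq_a(\chi)^2$. By polarization,
\begin{equation}
|\langle G_\BB,\chi\rangle|\le C\sum_{a\in\BB}m_aq_a(\chi),\qquad
|\nabla^2\mathcal L_\BB[\chi,\chi']|\le C\sum_{a\in\BB}m_aq_a(\chi)q_a(\chi').
\label{s:derivs}
\end{equation}

H\"older's inequality and Eq.~\eqref{s:weights} give
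\begin{equation}
\sum_I\omega_{aI}\bigl(1+[y_a]_I^{6/5}\bigr)\le C\sqrt\nu\log k+\Bigl(\sum_I\omega_{aI}^{5/2}\Bigr)^{2/5}(4\nu)^{3/5}\le C\Lambda,\qquad\Lambda\equiv k^{39/40}\log k .
\end{equation}
Here we used $\sum_I\omega_{aI}^{5/2}\le C(k/\nu)^{1/4}\log^{5/2}k$ and $\nu^{1/2}k^{1/10}\le2k^{39/40}$. Cauchy--Schwarz over cells, with Eqs.~\eqref{s:young} and \eqref{s:cellframe}, now yields
\begin{equation}
\sum_am_aq_a(\chi)^2\le C\Lambda\|\chi\|^2,\qquad q_a(\chi)^2\le k^C\,\VV_1(\TT_a\chi).
\label{s:q}
\end{equation}
In particular, on $\mathcal C_4$,
\begin{equation}
\|G_\BB\|^2\le C\Lambda\,m(\BB),\qquad\|G(\psi)-G(\tilde\psi)\|\le C\Lambda\|\psi-\tilde\psi\| .
\label{s:lip}
\end{equation}

\subsection{Proof, step 3: the flow remains regular}

We show that the flow stays in $\mathcal C_1$ up to time $T$, whichever sites enter the loss. The use of local energy bounds to control an extended system goes back to work on infinite-particle dynamics~\cite{DF}.

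\paragraph{Scale decomposition of the gradient.---}
Write $\xi_{bj}=\sum_{I'\ni j}\xi_{bI'}$. The coefficient of $[0,1)$ is $\xi_{b0}$, that of a left half is zero, and that of a right half is the change of $\xi_b$ across the corresponding left half. Put $z_b(\delta')^2=\sum_{I'\in\DD_{\delta'}}|\xi_{bI'}|^2$. Then $z_b(1)\le2$, and Eq.~\eqref{s:young} gives
\begin{equation}
z_b(\delta')^2\le C\min\{1/\delta',\ \VV_{\delta'}(\TT_b\psi)\}\qquad(\delta'<1).
\label{s:zb}
\end{equation}
For $\psi\in\mathcal C_1$ it follows that
\begin{equation}
z_b(\delta')^2\le z(\delta')^2\equiv C\min\{1/\delta',\ \nu(\nu\delta')^{1/4}\}.
\label{s:z}
\end{equation}
By Eq.~\eqref{s:grad}, the field generated at site $a$ by a set $\BB$ is
\begin{equation}
(\TT_aG_\BB)(I)=\sum_{\delta'}\sum_{I'\in\DD_{\delta'}}\sum_{b\in\BB}m_b\,\mathsf S_{ab}^{I\cap I'}\xi_{bI'} .
\label{s:field}
\end{equation}

\paragraph{Three contributions.---}
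Let $\psi\in\mathcal C_1$. We estimate the field on a target $J$ of one of two kinds. The first is a half-open interval with integer ends in $[-\ell,\ell)$, with $m'$ the restriction of $m$ to $J$. The second is a single site, with $m'$ a unit mass and with the convention $|J|=1$. Let $r_b$ be the distance from $u_b$ to $J$. At output scale $\delta$, call $b$ near if $r_b<\delta^{-2/3}$ and far otherwise.

(1) Any set $\BB$ of near sites has weight at most $C\delta^{-2/3}$. Equations~\eqref{s:frame} and \eqref{s:lip} give
\begin{equation}
\sum_am'_a|\TT_aG_\BB|_\delta^2\le C\Lambda\,\delta^{-2/3}\min(\Gamma_\delta,|J|\delta).
\label{s:near}
\end{equation}

For far sites, split $\mathsf S^{I\cap I'}_{ab}$ in Eq.~\eqref{s:field} into two parts. The first is the martingale of Eq.~\eqref{eq:martingale}, kept only if $r_{ab}\ge\delta'^{-1/2}$. The remainder has norm at most $C\min(r_{ab}^{-2},\delta')$ and vanishes unless $I$ and $I'$ are nested.

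(2) Let $D_a\ge\delta^{-2/3}$ be the distance from $u_a$ to the far sites. Minkowski's inequality in $b$ and $\delta'$ bounds the remainder field by
\[
|\mathrm{rem}_a|_\delta\le C\sum_{\delta'}\max\Bigl(\frac\delta{\delta'},\frac{\delta'}\delta\Bigr)^{1/2}\min\bigl(D_a^{-1},\sqrt{\delta'}\bigr)\,z(\delta').
\]
For $\delta'\ge\delta$ use $\sum_{\delta'}\sqrt{\delta'}z(\delta')\le C\log\nu$. For $\delta'<\delta$ use either $\sum_{\delta'}z(\delta')\le C\sqrt\nu$ or $z(\delta')\le C\nu^{5/8}\delta'^{1/8}$. The result is
\begin{equation}
|\mathrm{rem}_a|_\delta^2\le\frac{C\log^2\nu}{\delta D_a^2}+C\nu\delta\min\bigl(1,\nu^{1/4}D_a^{-1/2}\bigr).
\label{s:rem}
\end{equation}

(3) Let $\BB$ be a deterministic set of far sites with $r_b\ge D$ and $\sum_{b\in\BB}m_b/r_b\le h$. Use Eq.~\eqref{s:freedman} with $\alpha_{ab}=\sqrt{r_b}$ for $b\in\BB$ and $r_{ab}\ge\delta'^{-1/2}$, and with $\alpha_{ab}=0$ otherwise. Its row sums are at most $h$, and its column sums are at most $C\min(1,|J|/D)$. If a far site exists, then $\delta^{-2/3}\le2N$, so $M^{-3/4}\le C\delta$ and $\lambda|J|/M\le C|J|^{2/3}\delta$. Applying $Y$ to the vector $\xi_{bI'}/\sqrt{r_b}$ bounds the martingale field:
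\begin{equation}
\Bigl(\sum_am'_a|\mathrm{mart}_a|_\delta^2\Bigr)^{1/2}\le C\sum_{\delta'}\Bigl\{\lambda\Bigl[h\Gamma'+\Gamma_{\delta'}\min\Bigl(1,\frac{|J|}D\Bigr)+h|J|^{2/3}\delta\Bigr]\sum_{b\in\BB}\frac{m_bz_b(\delta')^2}{r_b}\Bigr\}^{1/2}.
\label{s:mart}
\end{equation}
Here $\Gamma'=\Gamma_\delta$ for an interval and $\Gamma'=3\delta$ for a single site. We use at most two sets $\BB$ for each target and output scale, so a union bound covers all applications. The matrices $Y$ depend only on the initial phases. Equation~\eqref{s:mart} therefore holds simultaneously for all $\psi$.

\paragraph{Influence across a boundary.---}
For every interval $J$ and every $\psi\in\mathcal C_1$,
\begin{equation}
\sum_{a\in J}m_a\,\VV_1(\TT_aG_{J^c})\le k^C|J|^{7/8}.
\label{s:leak}
\end{equation}
To prove this, multiply the three contributions by $\delta^{-1/4}$ and sum over $\delta$. Splitting the sum at $\delta=|J|^{-2}$, Eq.~\eqref{s:near} gives $k^C|J|^{5/6}$. Let $p_a=\max(1,\operatorname{dist}(u_a,J^c))$, so that $D_a\ge\max(p_a,\delta^{-2/3})$. Splitting at $\delta=p_a^{-3/2}$, Eq.~\eqref{s:rem} gives $k^Cp_a^{-1/8}$ for each $a$, and $\sum_am_ap_a^{-1/8}\le C|J|^{7/8}$. Finally, Eq.~\eqref{s:mart} with $h=Ck$, $D=\delta^{-2/3}$, and Eq.~\eqref{s:z} gives
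\[
\sum_\delta\delta^{-1/4}\lambda_\delta^C\bigl[\sqrt\delta+\min(1,|J|\delta^{2/3})+|J|^{2/3}\delta\bigr]\le k^C|J|^{2/3}.
\]

\paragraph{Local dissipation.---}
Consider the flow up to a time $\tau_*\le T$ before which it has remained in $\mathcal C_1$. For an interval $J$,
\[
\frac{d\mathcal L_J}{d\tau}=-3\|G_J\|^2-3\langle G_J,G_{J^c}\rangle,\qquad|\langle G_J,G_{J^c}\rangle|\le k^C|J|^{15/16},
\]
by Eqs.~\eqref{s:derivs}, \eqref{s:q}, and \eqref{s:leak}. Choose $D_0=k^{C_1}\ge\nu^2$, with $C_1$ so large that this bound and the right side of Eq.~\eqref{s:leak} are at most $|J|$ whenever $|J|\ge D_0$. Since $0\le\mathcal L_J\le C|J|$, such intervals satisfy $\int_0^{\tau_*}\|G_J\|^2d\tau\le C|J|$. Write $\psi=3\int G_J\,d\tau+3\int G_{J^c}\,d\tau$. Apply Eq.~\eqref{s:frame} to the first part and Eq.~\eqref{s:leak} to the second. This gives $\sum_{b\in J}m_b\VV_{\delta'}(\TT_b\psi)\le C|J|(\Gamma_{\delta'}+\delta'^{1/4})$. By Eq.~\eqref{s:zb},
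\begin{equation}
\sum_{b\in J}m_bz_b(\delta')^2\le C|J|\,\bar z(\delta')^2,\qquad\bar z(\delta')^2=\min\{1/\delta',\ \Gamma_{\delta'}+\delta'^{1/4}\}\qquad(|J|\ge D_0).
\label{s:morrey}
\end{equation}
The maximum of $\bar z^2$ is $k^{1/3+o(1)}$, compared with $k^{7/4}$ in Eq.~\eqref{s:z}. This gain closes the argument.

\paragraph{Field at one site.---}
Fix a site $a$ and a scale $\delta\le1/\nu$, and put $\epsilon=\nu\delta\le1$. Equations~\eqref{s:near} and \eqref{s:rem} contribute at most $Ck\epsilon^{1/3}$ to $|\TT_aG|_\delta^2$. For the martingale field we use the geometric sums
\[
\sum_{\delta'}\sqrt\lambda\,z\le C\sqrt{\lambda_\delta\nu},\qquad
\sum_{\delta'}\sqrt{\lambda\Gamma_{\delta'}}\,z\le\sqrt{\lambda_\delta}\,(k\nu)^{1/4}k^{o(1)},\qquad
\sum_{\delta'}\sqrt\lambda\,\bar z\le\sqrt{\lambda_\delta}\,k^{1/6+o(1)} .
\]
The first two follow by splitting at $\delta'=1/\nu$, and the third by splitting at $\delta'=k^{-1/3}$.

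For the far sites with $r_b<D_0$, take $h=C\log k$ and $D=\delta^{-2/3}$. Equations~\eqref{s:mart} and \eqref{s:z} give
\[
|\mathrm{mart}_a|_\delta^2\le k^{o(1)}\lambda_\delta\bigl(\nu\delta+\sqrt{k\nu}\,\delta^{2/3}\bigr)\le k^{1/2+o(1)}\lambda_\delta\,\epsilon^{1/3}.
\]
For the far sites with $r_b\ge D_0$, take $h=Ck$ and $D=\max(D_0,\delta^{-2/3})\ge\nu\delta^{-1/3}$. The square bracket in Eq.~\eqref{s:mart} is then at most $C(k/\nu)\epsilon^{1/3}$. There are at most $Ck$ dyadic shells in $r_b$. Each is covered by two intervals of comparable length to which Eq.~\eqref{s:morrey} applies, so $\sum_bm_bz_b^2/r_b\le Ck\bar z^2$. Hence
\[
|\mathrm{mart}_a|_\delta^2\le k^{1/3+o(1)}\frac{k^2}\nu\lambda_\delta\,\epsilon^{1/3}=k^{7/12+o(1)}\lambda_\delta\,\epsilon^{1/3}.
\]

Multiplying all contributions by $\epsilon^{-1/4}$ and summing over $\delta\le1/\nu$ gives $\VV_{1/\nu}(\TT_aG)\le k^{19/12+o(1)}$. Since $\VV_{1/\nu}^{1/2}$ is a seminorm and $\nu\ge k^{21/12}$, we have for large $\ell$
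\[
\VV_{1/\nu}(\TT_a\psi(\tau))\le9T^2k^{19/12+o(1)}\le\nu/2\qquad(\tau\le\tau_*).
\]
By continuity, the flow cannot leave $\mathcal C_1$ before time $T$.

\subsection{Proof, step 4: conclusion}

The flows $\psi$, $\psi_+$, and $\psi_-$ lie in $\mathcal C_1$, so $\bar\psi=\psi_++\psi_-$ lies in $\mathcal C_4$. Apply Eq.~\eqref{s:leak} along $\psi_-$, with $J=[0,\ell)$, and integrate in time. By Eq.~\eqref{s:q}, at every base point in $\mathcal C_4$,
\begin{equation}
\sum_{a\in J}m_a\,q_a(\psi_-)^2\le k^C\tau^2\ell^{7/8}.
\label{s:sibling}
\end{equation}
Integrating the Hessian bound of Eq.~\eqref{s:derivs} along the segment from $\psi_+$ to $\bar\psi$ gives $\|G_J(\bar\psi)-G_J(\psi_+)\|\le k^C\ell^{7/16}$. The same holds with the halves exchanged. Therefore $\|\bar\psi'-3G(\bar\psi)\|\le k^C\ell^{7/16}$. Since $\Lambda=o(\log\ell)$, Eq.~\eqref{s:lip} and Gr\"onwall's inequality give
\begin{equation}
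\|\psi-\bar\psi\|\le\tau e^{C\Lambda T}k^C\ell^{7/16}=\tau\,\ell^{7/16+o(1)} .
\end{equation}
For $a\in J$, bound $\rho_a(\psi,\psi_+)$ by integrating the derivatives of the intermediate circuits from $\psi_+$ to $\bar\psi$ and then from $\bar\psi$ to $\psi$. Equation~\eqref{s:sibling} controls the first segment, and Eq.~\eqref{s:q} the second. With the other half, $\sum_am_a\rho_a^2\le\tau^2\ell^{7/8+o(1)}$, which proves Eq.~\eqref{s:cut}.

\paragraph{Arbitrarily many positions.---}
Divide $[-\ell,\ell)$ into pieces of length $\ell^{-20}$. Move all sites of a piece to the position of one of them, keeping their weights and labels. The proof above applies to the modified design. By Eq.~\eqref{eq:doob}, except with probability $8\ell^{-3}$, we have $\int\max_j\|\partial_uU_{\le j}\|^2du\le\ell^4$ over the window. The move then changes the initial circuits by at most $\ell^{-8}$. For $\|\psi\|\le C\ell$, Eq.~\eqref{eq:interaction} shows that it changes the current circuits and axes by at most $C\ell^{-7}$, and hence $G$ by at most $C\ell^{-6}$. The unit neighborhood of $\mathcal C_1$ lies in $\mathcal C_4$. Equation~\eqref{s:lip} and Gr\"onwall's inequality therefore keep each original flow within $\tau\ell^{-5}$ of its modified version. The integrals used above to bound $\rho_a$ change by at most $C\tau\ell^{-6}$. These errors are negligible in Eq.~\eqref{s:cut}. The cut lemma and the locality theorem are proved.

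\section{Closure theorem}

\subsection{A single window}

Fix $\theta\in(0,\pi/2)$ and reference angles $\theta_d=\theta+O(1/N)$. Suppose that the training data lie at bounded offsets from $\theta_d$. Assume that their weighted measure converges weakly to a finite measure $\mathfrak m$ and that their labels converge uniformly to $f$. With $j=\min(\lfloor sM\rfloor,d)$, define
\[
V^d_u(s,\tau)=U_{\le j}(\theta_d+u/N,\ph(\tau))\,U_{\le j}(\theta_d,\ph(0))^{-1},\qquad H^d=U_{\le d}(\theta_d,\ph(0)).
\]
We show that $(V^d,H^d)$ converges in law, uniformly on compact sets, to the solution of Eqs.~\eqref{eq:init}--\eqref{eq:closure} with measure $\mathfrak m$. We also show that two separately trained windows, at distinct angles $\theta\ne\theta'$, have independent limits. Brownian limits of transfer matrices in a spectral parameter are familiar from random matrix theory~\cite{VV}.

\paragraph{Initial data.---}
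Let $\xv_j$ and $\nv_j$ be the initial axes at $\theta_d$. For $a=b$, Eq.~\eqref{eq:drift} with the upper sign expresses $3\nv_j\nv_j\tp-\one$ as a bounded telescoping difference plus a bounded martingale difference. Hence, uniformly in $s$ and in probability,
\begin{equation}
A^d(s)\equiv\frac3M\sum_{j\le sM}\nv_j\nv_j\tp\longrightarrow s\one .
\label{s:iso}
\end{equation}
This is the isotropization found in Ref.~\cite{WL}. The martingale differences $\xv_j$ have conditional covariance $(\one-\nv_j\nv_j\tp)/2$. The martingale central limit theorem gives $N^{-1}\sum_{j\le sM}\xv_j\Rightarrow\bm B(s)/\sqrt3$. For two distinct angles the conditional cross covariance is $(R^-_j-P_j)/2$. Its average tends to zero by Eq.~\eqref{eq:martingale}, so the two Brownian motions are independent.

At $\tau=0$, one layer multiplies $V^d_u$ on the right by $\cos(u/N)+i\sin(u/N)\,\xv_j\cdot\sg$. This is a linear stochastic recursion, driven by a martingale with bounded quadratic variation and by a deterministic drift. Its solutions converge jointly with the driver~\cite{KP}, for any finite set of offsets. The limit solves $dV_u=V_u(iu\,d\bm B\cdot\sg/\sqrt3-u^2ds/2)$, the It\^o form of Eq.~\eqref{eq:init}. Equation~\eqref{eq:doob} gives a tight H\"older-$\frac12$ bound in $u$, so the convergence is uniform on compact sets.

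The last $\lfloor\sqrt N\rfloor$ layers change $V^d(\cdot,0)$ and the normalized martingale by $O(N^{-1/2})$. They are independent of the earlier layers, and their product changes by $O(N^{-1/2})$ if $\theta_d$ is replaced by $\theta$. It thus suffices to show that this product tends to Haar measure, jointly at $\theta$ and $\theta'$. By the It\^o--Kawada theorem~\cite{KI}, this holds if the support of the step $(e^{i\theta X}e^{i\phi Z},e^{i\theta'X}e^{i\phi Z})$ lies in no proper closed subgroup of $SU(2)^2$ and in no coset of a proper closed normal subgroup.

The closed group generated by the support projects onto each factor, since each projection contains all rotations about two nonparallel axes. Its Lie algebra is therefore either the whole algebra or the graph of an automorphism. In the second case $\mathcal O(e^{i\theta X})$ and $\mathcal O(e^{i\theta'X})$ would be conjugate, although their angles $2\theta,2\theta'\in(0,\pi)$ differ. A proper closed normal subgroup has a finite projection on some factor, whereas the support projects to circles. Both conditions hold. The limits of $H^d$ are thus Haar distributed, independent of each other and of the Brownian motions.

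\paragraph{Dynamics.---}
The current axes at offset $u$ are $F^d_u\nv_j$, with $F^d_u=\mathcal O(V^d_u)$. By Eq.~\eqref{eq:frames}, $V^d$ obeys Eq.~\eqref{eq:closure} exactly, with the finite data measure and labels, with $H^d$, and with
\[
\Sigma^d_{uv}(s)=\int_{[0,s]}F^d_u\,dA^d\,(F^d_v)\tp .
\]
Moreover, $3K/M=\cv_u\tp\Sigma^d_{uv}(1)\cv_v$. On $SU(2)$-valued fields, both the finite and the limiting equation are Lipschitz in the supremum norm, with a constant that depends only on the total weight. The limiting equation therefore has a unique global continuous solution $V$. By Skorokhod's theorem, we may assume that the initial data and $A^d$ converge almost surely. Insert $V$ into the finite equation. The defect tends to zero uniformly, because $V$ is uniformly continuous and the measures in $v$ and $s$ converge weakly with bounded total variation. Gr\"onwall's inequality gives $V^d\to V$, and then $3K/M\to\mathcal K$. The limit is a function of the initial data, so independence is preserved.

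\subsection{Many windows}

Add test sites of weight $m_a$ at the required offsets from each node. The density condition still holds. The vanishing fraction of test sites outside $[0,\pi/2]$ can be ignored. Under a uniformly shifted partition, the window of a node is uniformly placed around it, and it contains the site at offset $u$ except with probability at most $|u|/\ell$.

\paragraph{Part (a).---}
Take a constant target and two independently shifted partitions, with lengths $\ell$ and $\ell'$. By Eq.~\eqref{eq:locality}, both window flows are close to the full flow, and hence to each other. Average over the nodes and let $d\to\infty$, using the single-window limit. For independently placed windows we obtain
\[
\sup_{\tau\le T}\EE\sup_s\|V_u^{(\ell)}(s,\tau)-V_u^{(\ell')}(s,\tau)\|^2\le C(1+|u|)\bigl(\ell^{-1/9}+\ell'^{-1/9}\bigr),
\]
uniformly in the label. The conditional expectations of $V^{(\ell)}_u$ given $(\bm B,H)$ are therefore Cauchy, and $V_u^{(\ell)}$ converges to the same limit.

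\paragraph{Part (b).---}
All arguments of $\Phi$ are bounded, so we may assume that $\Phi$ is Lipschitz. Let $\Phi_a^{(\ell)}$ be computed from the flow of the window containing $a$. By Eq.~\eqref{eq:locality}, the averages of $\Phi_a$ and $\Phi_a^{(\ell)}$ differ in $L^2$, uniformly in the times, by an amount that vanishes as $d\to\infty$ and then $\ell\to\infty$.

First use a deterministic partition, and consider the nodes nearest to $\theta\ne\theta'$. Every subsequence has a further subsequence along which the data measures of their two windows converge. Independence of the limits shows that the covariance of their values of $\Phi^{(\ell)}$ tends to zero. By dominated convergence in $(\theta,\theta')$, the variance of $n^{-1}\sum_a\Phi_a^{(\ell)}$ tends to zero. The same is then true of $n^{-1}\sum_a\Phi_a$.

To identify the mean, use a uniformly shifted partition. For each $\theta$, the single-window limit gives the expectation of $\Phi$ for $V^{(\ell)}$ with label $f(\theta)$. Integrating over $\theta$ and using part (a) gives the right side of Eq.~\eqref{eq:lln}. For fixed $\ell$ the window flows are Lipschitz in time, uniformly in $d$, so the convergence is uniform in the times.

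\section{Initial rate of learning}

Let $\mathcal E^{(\ell)}_w(u,\tau)$ be the limiting loss when training uses only a window placed uniformly around the offset $u$. The factor $\tau^{-2}$ in Eq.~\eqref{eq:locality} gives $|\mathcal E_w-\mathcal E_w^{(\ell)}|\le C\tau\ell^{-1/18}$. The right derivative of $\mathcal E_w$ at zero is thus the limit of the window derivatives. By Eq.~\eqref{eq:closure},
\[
-\partial_\tau\mathcal E^{(\ell)}_w(u,0)=\int\Bigl(1-\frac{|u-v|}\ell\Bigr)_+\overline{\EE[e_ue_v\mathcal K_{uv}]}\;\mathfrak m_w(dv),\qquad e_u=g_u-f .
\]
The expectation is the limit of a finite-depth quantity that does not involve the reference angle. It therefore depends only on $u-v$, and we may take $v=0$.

For $s\in[0,1]$, factor $V_u(1)=V'V''$ with $V'=V_u(s)$. Let $\varphi(U)=\frac12(\frac12\operatorname{tr}U-f)^2$, and let $\partial_p$ differentiate $A=e^{ih\sigma_p}$ at $h=0$. Then
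\[
e_0e_u\,\cv_0\tp F_u(s)\tp\cv_u=\sum_{p=1}^3\partial_p\varphi(AH)\;\partial_p\varphi(V'AV''H).
\]
Let $\chi_l$ be the character of dimension $l+1$. Up to a constant, $\varphi=\frac18\chi_2-\frac f2\chi_1$. The factors $V'$ and $V''$ are independent Brownian increments with generator $\frac{u^2}6\sum_p\partial_p^2$. Averaging over them turns $\chi_l(V'AV''H)$ into $e^{-l(l+2)u^2/6}\chi_l(AH)$, for every $s$. Under Haar measure, $\sum_p\EE[\partial_p\chi_l\,\partial_p\chi_{l'}]=l(l+2)\delta_{ll'}$. Hence
\[
\EE[e_0e_u\mathcal K_{0u}]=\tfrac34f^2e^{-u^2/2}+\tfrac18e^{-4u^2/3}.
\]
Averaging over $\theta$ and letting $\ell\to\infty$ proves Eq.~\eqref{eq:slope}.

\end{document}
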